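\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dm}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Le}[1]{L_{\mathrm{e}#1}}

\title{A Direct Proof of the Convergence of Algorithms under Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that converges in isolation should degrade in a predictable way when its updates are disturbed. Er, Trimpe, and Muehlebach proved a general bound of this kind, in which the initial error and each past disturbance are discounted at the nominal rate. Their proof constructs a converse Lyapunov function and establishes its comparison bounds, its decrease, and its Lipschitz continuity. This article proves the same theorem with one Lipschitz estimate and an induction, and with no Lyapunov function or auxiliary lemma. The rate and the transient constant are unchanged, the initial state is arbitrary, and the disturbance gain is the best possible in terms of the parameters it involves. The same induction covers zero-mean noise.
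\end{abstract}

\section{Introduction}

Convergence rates are usually proved for exact iterations, whereas an implemented algorithm sees rounding errors, outdated messages, or noise added for privacy. Er, Trimpe, and Muehlebach \cite[Theorem 3.1]{ETM} showed that a single estimate covers such situations. If the nominal updates are Lipschitz and converge at a given rate in a suitable uniform sense, then the disturbed algorithm forgets both its initial state and each disturbance at that rate. The updates need not be contractions, the rate may vary with time, and the error may be measured by a pseudometric.

This article gives a short proof of that theorem at full strength. To bound the error at time $k$, we go back $K$ steps, where $K$ is the number of steps after which the nominal estimate holds with constant one. Over this window, Lipschitz continuity controls the effect of the disturbances. Everything before the window is covered by the induction hypothesis. Two further results accompany the proof, and neither is needed for it.

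\textbf{Sharpness.} The gain that comes out of the induction is attained by a linear system. A scalar example shows that the theorem fails without the hypothesis involving $K$.

\textbf{Stochastic Disturbances.} Replacing the Lipschitz estimate by Taylor's formula gives the stochastic bound \cite[Theorem 3.6]{ETM}, for which the original article builds a second Lyapunov function.

\subsection{Related Work}

The closest work is \cite{ETM}, which supplies the setting, the statement, and the only earlier proof of that statement known to us. It follows the classical route from exponential stability to input-to-state stability (ISS) through a converse Lyapunov theorem \cite[Lemma 4.6]{Khalil}. Related results for sampled-data and continuous-time systems are in \cite{ZTN,GL}, and Lyapunov characterizations that preserve rates or gains are in \cite{Gruene,JP}. Farzin, Braun, and Shames \cite{FBS} recently derived local rate-preserving bounds for perturbed algorithms, assuming that a Lyapunov function is given.

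The ingredients of our proof are classical. Transporting each local error to the final time along the exact flow is known in numerical analysis as Lady Windermere's fan \cite{HNW}. For a contraction, the resulting bound is Ostrowski's estimate for inexact iterations \cite{Ostrowski}. Combining finite-time error bounds with contractivity is a standard way to obtain bounds that are uniform in time; see \cite{SS} for a general formulation. The idea of requiring decrease only over windows goes back to Aeyels and Peuteman \cite{AP}. Geiselhart and Wirth \cite[Theorems 4.1 and 4.4]{GW} use it to prove ISS in discrete time, and they split time as we do, into a short initial piece followed by full windows. Their results concern time-invariant systems and the supremum norm of the input, and their proofs pass through comparison lemmas. Our contribution is the observation that the fan, applied to the last window only, closes an induction on the exact bound of \cite{ETM}.

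\textbf{Outline:} Section~\ref{sec:prelim} recalls the setting. Section~\ref{sec:main} states the results and compares the two proofs. Section~\ref{sec:proof} contains the whole proof of the main theorem. Section~\ref{sec:examples} gives the two examples, and Section~\ref{sec:conclusions} concludes. The stochastic bound is proved in Appendix~\ref{app:noise}.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

The assumptions in this section are those of \cite[Section 2]{ETM}.

\subsection{Definitions}

The nominal and the disturbed algorithm evolve on $\R^n$ according to
\begin{equation}\label{eq:dynamics}
x_{k+1}=f_k(x_k),\qquad z_{k+1}=g_k(z_k,e_k),\qquad\text{where } g_k(\cdot,0)=f_k .
\end{equation}
The state space and the disturbance space carry arbitrary norms, both written $|\cdot|$.

\begin{assumption}\label{ass:f}
There is a constant $L_f$ with $|f_k(x)-f_k(x')|\le L_f|x-x'|$ for all $k\ge0$ and $x,x'\in\R^n$.
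\end{assumption}

\begin{assumption}\label{ass:g}
There are a compact set $\Omega\ni0$ and constants $\Le{k}$ with $|g_k(x,e)-g_k(x,e')|\le \Le{k}|e-e'|$ for all $k\ge0$, $x\in\R^n$, and $e,e'\in\Omega$.
\end{assumption}

We write $\phi(s,k,\xi)=f_{k+s-1}\circ\dots\circ f_k(\xi)$ for the result of $s$ nominal steps started from $\xi$ at time $k$, with $\phi(0,k,\xi)=\xi$.

\subsection{Nominal Convergence}

\begin{definition}\label{def:d}
A norm-bounded pseudometric is a symmetric function $\dm:\R^n\times\R^n\to[0,\infty)$ that satisfies the triangle inequality and, for some $L_\dm>0$ and all $x,x'$, the bound $\dm(x,x')\le L_\dm|x-x'|$.
\end{definition}

Fix such a function $\dm$ and an equilibrium $x_\ast$ of the nominal dynamics. For a sequence of rates $\tau(i)$ and for $j\le k$, put
\[
\rho(j,k)=\prod_{i=j}^{k-1}\tau(i).
\]
Thus $\rho(k,k)=1$, and $\rho(j,m)\rho(m,k)=\rho(j,k)$ for $j\le m\le k$.

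\begin{assumption}\label{ass:conv}
There are a constant $c_0>0$, an integer $K\ge1$, and rates $0<\tau(0)\le\tau(1)\le\cdots$ such that, for all $k\ge0$ and $\xi\in\R^n$,
\begin{align}
\dm(\phi(s,k,\xi),x_\ast)&\le c_0\,\rho(k,k+s)\,\dm(\xi,x_\ast) &&\text{for } s\ge0,\label{eq:short}\\
\dm(\phi(s,k,\xi),x_\ast)&\le \rho(k,k+s)\,\dm(\xi,x_\ast) &&\text{for } s\ge K.\label{eq:long}
\end{align}
\end{assumption}

Positivity of the rates is implicit in \cite{ETM}, where the proof divides by them. Remark~\ref{rem:zero} covers vanishing rates as well.

\section{Main Results}\label{sec:main}

The following theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f}, \ref{ass:g}, and \ref{ass:conv} hold, and set
\begin{equation}\label{eq:LV}
\Lambda=\max\{1,L_f/\tau(0)\},\qquad L_V=L_\dm\Lambda^{K-1}.
\end{equation}
Then, for every $z_0\in\R^n$, all disturbances $e_j\in\Omega$, and every $k\ge0$,
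\begin{equation}\label{eq:main}
\dm(z_k,x_\ast)\le c_0\,\rho(0,k)\,\dm(z_0,x_\ast)+L_V\sum_{j=0}^{k-1}\rho(j+1,k)\,\Le{j}|e_j| .
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is the bound of \cite[Theorem 3.1]{ETM}, which asserts it for some $L_V>0$ and for $z_0$ in a compact set. The proof there gives $L_V=L_\dm\Lambda^{K}$ when $L_f\ge\tau(0)$. We keep the symbol $L_V$ for ease of comparison.

\subsection{Extension to Zero-Mean Noise}

For independent centered disturbances and smooth dynamics, the disturbance term becomes quadratic. Derivatives are measured in the norms induced by $|\cdot|$.

\begin{assumption}\label{ass:smooth}
For all $k$, $x$, and $e$, we have $g_k(x,e)=f_k(x)+A_ke$, where $A_k$ is linear and $|A_k|\le\Le{k}$. The maps $f_k$ and the function $\dm(\cdot,x_\ast)$ are twice continuously differentiable, with second derivatives bounded by $H_f$ and $H_\dm$, respectively.
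\end{assumption}

\begin{theorem}\label{thm:noise}
Let Assumptions~\ref{ass:f}, \ref{ass:conv}, and \ref{ass:smooth} hold. There is a constant $L_H$ such that, for every $z_0\in\R^n$, all independent disturbances with $\E\,e_j=0$ and $\E|e_j|^2\le\sigma^2$, and every $k\ge0$,
\begin{equation}\label{eq:noise}
\E\,\dm(z_k,x_\ast)\le c_0\,\rho(0,k)\,\dm(z_0,x_\ast)+\frac12L_H\sigma^2\sum_{j=0}^{k-1}\rho(j+1,k)\,\Le{j}^2 .
\end{equation}
\end{theorem}

This is \cite[Theorem 3.6]{ETM}, except that the transient constant there is a multiple of $c_0$ that grows with $K$. The proof is in Appendix~\ref{app:noise}.

\subsection{Relation to the Converse Lyapunov Proof}

The proof in \cite[Section 4]{ETM} is built on the function
\[
V(j,\xi)=\sup_{s\ge0}\frac{\dm(\phi(s,j,\xi),x_\ast)}{\rho(j,j+s)} .
\]
It bounds $V$ from below and from above, shows that $V$ decreases along nominal trajectories, and reduces the supremum to a finite maximum. It then deduces Lipschitz continuity of $V$ from that of the flow, derives a disturbed recursion for $V$, unrolls the recursion, and converts back to $\dm$.

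Of these steps, only the Lipschitz bound on the flow and the unrolling have counterparts below. The others serve to produce an inequality that holds at every single step, which requires $V$ to account for all horizons $s$ at once. The bound \eqref{eq:main} concerns one final time $k$, so from time $j$ only the horizon $s=k-j$ is needed. Our argument therefore does not produce a Lyapunov function, an object that \cite{ETM} also uses to study feedback interconnections.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
We use strong induction on $k$. Let $m=\max\{k-K,0\}$, and for $m\le j\le k$ let
\[
y_j=\phi(k-j,j,z_j)
\]
be the state reached at time $k$ if the disturbances are switched off from time $j$ on. In particular, $y_k=z_k$.

For $m\le j<k$, the points $y_{j+1}$ and $y_j$ are the images of $g_j(z_j,e_j)$ and $g_j(z_j,0)$ under the same $s=k-j-1\le K-1$ nominal steps. Hence
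\begin{equation}\label{eq:link}
\dm(y_{j+1},y_j)\le L_\dm L_f^{s}\,\Le{j}|e_j|\le L_V\,\rho(j+1,k)\,\Le{j}|e_j| ,
\end{equation}
where the second inequality holds because $L_f\le\Lambda\tau(i)$ for each of the $s$ factors $\tau(i)$ of $\rho(j+1,k)$. By the triangle inequality,
\begin{equation}\label{eq:window}
\dm(z_k,x_\ast)\le\dm(y_m,x_\ast)+L_V\sum_{j=m}^{k-1}\rho(j+1,k)\,\Le{j}|e_j| .
\end{equation}

If $k\le K$, then $m=0$, and \eqref{eq:short} gives $\dm(y_0,x_\ast)\le c_0\,\rho(0,k)\,\dm(z_0,x_\ast)$. If $k>K$, then $y_m=\phi(K,m,z_m)$, and \eqref{eq:long} and the induction hypothesis at time $m$ give
\[
\dm(y_m,x_\ast)\le\rho(m,k)\,\dm(z_m,x_\ast)\le c_0\,\rho(0,k)\,\dm(z_0,x_\ast)+L_V\sum_{j=0}^{m-1}\rho(j+1,k)\,\Le{j}|e_j| .
\]
In both cases, substitution into \eqref{eq:window} yields \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:used}
The proof uses \eqref{eq:short} only from time $0$ and for $s\le K$, and it uses \eqref{eq:long} only for $s=K$. Monotonicity of the rates can be replaced by $\inf_i\tau(i)>0$, with this infimum in place of $\tau(0)$ in \eqref{eq:LV}. Compactness and finite dimension play no role.
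\end{remark}

\begin{remark}\label{rem:zero}
If the nondecreasing rates are only nonnegative, define $\Lambda$ using the first positive rate, and let $\Lambda=1$ if there is none. When $\rho(j+1,k)>0$, the proof of \eqref{eq:link} is unchanged. When $\rho(j+1,k)=0$, also $\rho(j,k)=0$, so \eqref{eq:short} puts both $y_j$ and $y_{j+1}$ at distance zero from $x_\ast$, and $\dm(y_{j+1},y_j)=0$. Thus \eqref{eq:window} and the theorem remain valid.
\end{remark}

\section{Examples on Sharpness}\label{sec:examples}

In both examples $x_\ast=0$, $g_k(x,e)=f_k(x)+e$, $\Le{k}=1$, and $\Omega$ is the closed unit ball.

\subsection{Example: The Gain Is Attained}

Fix $K\ge1$ and positive numbers $L_\dm$, $L_f$, and $\tau$. On $\R^K$ with the $\ell_1$ norm, let $\dm(x,x')=L_\dm|x-x'|$, $\tau(i)=\tau$, and
\[
f_k(\xi_1,\dots,\xi_K)=L_f\,(0,\xi_1,\dots,\xi_{K-1}).
\]
Any $K$ nominal steps send every state to zero, so Assumption~\ref{ass:conv} holds with $c_0=\Lambda^{K-1}$. Take $z_0=0$, $e_0=(1,0,\dots,0)$, and $e_j=0$ for $j\ge1$. Then $|z_k|=L_f^{k-1}$ for $1\le k\le K$, and \eqref{eq:main} reads $L_\dm L_f^{k-1}\le L_V\tau^{k-1}$. The cases $k=1$ and $k=K$ force $L_V\ge L_\dm\Lambda^{K-1}$. Hence \eqref{eq:LV} is the smallest valid gain that depends only on $L_\dm$, $L_f$, $\tau(0)$, and $K$.

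\subsection{Example: Failure without the $K$-Step Condition}

Define $h:\R\to\R$ by $h(w)=w$ for $w\le1$ and
\[
h(p+t)=p+\min\{2t,1\}\qquad\text{for integers } p\ge1 \text{ and } 0\le t\le1 .
\]
This map is $2$-Lipschitz and sends each interval $[p,p+1]$ into itself, so its iterates satisfy $|h^s(w)|\le2|w|$. Let $f_k(x)=2^{-k-1}h(2^kx)$ and $\dm(x,x')=|x-x'|$. Then $L_f=1$ and $\phi(s,k,\xi)=2^{-k-s}h^s(2^k\xi)$, so \eqref{eq:short} holds with $c_0=2$ and $\tau(i)=1/2$. In the variables $w_k=2^kz_k$ and $\varepsilon_k=2^{k+1}e_k$, the dynamics and the bound \eqref{eq:main} become
\[
w_{k+1}=h(w_k)+\varepsilon_k,\qquad |w_k|\le2|w_0|+L_V\sum_{j<k}|\varepsilon_j| .
\]
Start at $w_0=1$. Choose $\varepsilon_k=2^{-p}$ when $w_k$ equals an integer $p$, and $\varepsilon_k=0$ otherwise. From $p$ the state moves to $p+2^{-p}$, and it reaches $p+1$ after $p$ further steps. Thus $w_k\to\infty$ while $\sum_j|\varepsilon_j|=1$, and no finite $L_V$ works. Condition \eqref{eq:long} therefore cannot be dropped if the rate is to be preserved.

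\section{Conclusions}\label{sec:conclusions}

The disturbance bound of Er, Trimpe, and Muehlebach follows from comparing the disturbed and the nominal algorithm over the last $K$ steps. The constant $c_0$ enters only in the base case of the induction, and each disturbance is counted in exactly one window. This is why the nominal rate and the nominal transient constant both carry over unchanged.

\appendix
\section{The Induction under Stochastic Disturbances}\label{app:noise}

We telescope expectations along the points $y_j$, as is customary in the weak error analysis of numerical schemes \cite{TT}.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Write $D=\dm(\cdot,x_\ast)$, which is $L_\dm$-Lipschitz, and define
\[
H_0=H_\dm,\qquad H_{s+1}=L_f^2H_s+L_\dm L_f^sH_f,\qquad L_H=\max_{0\le s<K}\frac{H_s}{\tau(0)^s}.
\]
Every function $F=D\circ\phi(s,i,\cdot)$ satisfies $|F'|\le L_\dm L_f^s$ and $|F''|\le H_s$. The first bound is its Lipschitz constant. The second follows by induction on $s$ from the chain rule
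\[
(F\circ f)''[u,v]=F''[f'u,f'v]+F'f''[u,v],
\]
where $f$ is a nominal step. All expectations below are finite, since $z_j$ and $y_j$ are Lipschitz functions of $e_0,\dots,e_{j-1}$.

We use strong induction on $k$, with $m$ and $y_j$ as in Section~\ref{sec:proof}. For $m\le j<k$, put $s=k-j-1<K$, $F=D\circ\phi(s,j+1,\cdot)$, and $a=f_j(z_j)$. Taylor's formula gives
\[
D(y_{j+1})-D(y_j)=F(a+A_je_j)-F(a)\le F'(a)A_je_j+\tfrac12H_s\Le{j}^2|e_j|^2 .
\]
The linear term has mean zero, because $F'(a)$ is bounded and independent of $e_j$. Moreover, $H_s\le L_H\tau(0)^s\le L_H\,\rho(j+1,k)$. Taking expectations and summing over $j$, we obtain
\[
\E D(z_k)\le\E D(y_m)+\frac12L_H\sigma^2\sum_{j=m}^{k-1}\rho(j+1,k)\,\Le{j}^2 .
\]
If $k\le K$, then $m=0$, and \eqref{eq:short} gives \eqref{eq:noise}. If $k>K$, then \eqref{eq:long} gives $\E D(y_m)\le\rho(m,k)\,\E D(z_m)$, and inserting \eqref{eq:noise} at time $m$ gives \eqref{eq:noise} at time $k$.
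\end{proof}

\end{document}
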